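# A Donsker Theorem for Semialgebraic Models with Partially Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are missing in an unrestricted way, a natural estimator of the identified set of a parameter is the range of its complete-data estimator over all imputations. We study when this works by estimating the identified set of *distributions*, in the uniform norm over a Vapnik–Chervonenkis class of events. Under measurability and closure conditions on the class, we give a necessary and sufficient condition for uniformly consistent estimation. Our main result concerns semialgebraic events and missingness patterns. In every fixed dimension, the imputation estimator converges in Hausdorff distance at rate $n^{-1/2}$, uniformly over i.i.d. data generating processes, and its support function obeys a functional central limit theorem. The missing variables may be continuous and unbounded. This gives tuning-free root-$n$ estimators of sharp bounds for rank correlations and, under boundedness and identification conditions, for quantile regression and exactly identified GMM. For parameters with a suitably bounded and uniformly continuous influence function, we derive the limit distribution of the estimated bounds. If the worst-case influence function is unique and nondegenerate, the estimator is asymptotically normal and efficient, and the one-sided percentile bootstrap is asymptotically exact.

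**Keywords:** endogenous attrition, partial identification, support function, empirical processes

**JEL codes:** C14, C23

## 1 Introduction

Attrition and nonresponse rarely come with a credible model. Franguridi and Moon (2025), henceforth FM, analyze GMM without such a model. At each parameter value, the moments compatible with the data form a convex set in a Euclidean space, and its support function is a sample average. For compactly supported data and continuous moments, they obtain a consistent estimator of the identified set, which needs a tuning parameter, and a bootstrap test of a given parameter value.

Behind their analysis lies a more general question, which goes back to Horowitz and Manski (2000, 2006). Take an estimator that behaves well with complete data, compute it on every possible completion of the sample, and report the range. Does this range estimate the sharp identified set, and how accurately? The answer is not obvious. The optimization has a free variable for every incomplete record, so it may fit noise. For a rank correlation, the best imputation for one unit depends on the imputations for all others, and the attainable moments need not form a convex set. Even in GMM, FM's argument treats one parameter value at a time, whereas an estimator compares all parameter values under the same imputation.

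We answer the question at the level of distributions. With complete data, much of asymptotic theory follows from Donsker's theorem and the functional delta method. We prove both for the identified set of distributions.

First, we determine when this set can be estimated at all. Fix a Vapnik–Chervonenkis (VC) class of events satisfying measurability and closure conditions. A uniformly consistent estimator exists if and only if each term of a certain sequence of combinatorial dimensions is finite, and then the imputation estimator is one (Theorem 1). The VC property alone does not suffice.

Second, suppose the events and the missingness patterns are described by polynomial inequalities. Then the imputation estimator converges at rate $n^{-1/2}$ in every fixed dimension, and its support function converges to a Gaussian process (Theorem 2). Under i.i.d. sampling, nothing is assumed about the distribution of the data or the selection mechanism. The patterns include attrition, nonmonotone item nonresponse and interval censoring. The norm dominates bounded semialgebraic functions, which may be discontinuous, and sufficiently smooth functions on a cube. The rate therefore passes to many estimators (Corollary 1).

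Third, for parameters whose influence function is bounded in the dual norm and uniformly continuous, we derive the limit law of the estimated bounds (Theorem 3). The worst-case distribution need not be unique, or even exist. We also give conditions under which the ordinary percentile bootstrap is asymptotically exact (Theorem 4).

The difficulty is that the support function is now indexed by the convex hull of the class of events, and involves a supremum over the missing values. Convex hulls of VC classes are Donsker (Dudley, 1987), but their $L^2$ entropy bounds do not survive this supremum. Approximating a convex combination uniformly by $k$ randomly drawn terms gives error $k^{-1/2}$, which just fails to make the entropy integral converge. Discrepancy theory improves the exponent slightly. We then show that maximizing over the missing values costs only a logarithmic factor, which this improvement absorbs.

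Root-$n$ theory for finite-dimensional convex identified sets was developed by Beresteanu and Molinari (2008). Beresteanu, Molchanov and Molinari (2011) characterize identified sets in models with convex moment predictions, and Galichon and Henry (2009) test set-valued models using VC classes of events. The closest recent work is Dunias (2026). He obtains root-$n$ Hausdorff bounds for least squares with missing covariates. For continuous estimating equations, he obtains the same rate for an oracle enlargement of the estimated set, assuming a Donsker property and an error bound. Fankhauser and Peled (2026) treat conditional moment restrictions, and *Bounds on inequality with incomplete data* (2025) gives root-$n$ theory for inequality indices. Bender and Krauthgamer (2026) and Bei and Wu (2026) prove the rate $n^{-1/2}$ for sampled optima of Max-Cut and of dense constraint satisfaction problems. In our terms, these concern one U-statistic with an arbitrary bounded kernel and a missing variable taking finitely many values. We know of no earlier root-$n$ theorem for the identified set of multivariate distributions with continuous missing variables.

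Several tools are borrowed. The uniform approximation is due to Matoušek, Welzl and Wernisch (1993) and Matoušek (1995), and Makovoz (1998) gave a similar one for neural networks. Our counting argument is in the style of Goldberg and Jerrum (1995). The consistency criterion is related to preservation theorems of Ben Yaacov (2009). Montasser, Hanneke and Srebro (2019) showed that worst-case perturbations can destroy uniform convergence over a VC class.

Section 2 sets out the framework. Sections 3 and 4 treat estimation and inference. Section 5 describes the limits of the results, and Section 6 concludes. The Appendix contains the proofs.

## 2 Setup and the identified set

The complete data $Z$ and the observed data $W$ take values in standard Borel spaces $\mathcal Z$ and $\mathcal W$. Observing $W=w$ reveals only that $Z\in C(w)$, where $C(w)$ is a known nonempty set and $C$ has a Borel graph. In FM, $Z=(Z_1,Z_2)$, and $C(w)$ is the point $(z_1,z_2)$ for a unit that stays and $\{z_1\}\times\mathcal Z_2$ for one that leaves.

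We observe i.i.d. draws $W_1,\dots,W_n$ from $P$, with empirical distribution $P_n$, and write $Pf=\int f\,dP$. The sharp identified set for the law of $Z$ is the convex set
$$\Pi(P)=\{\text{law of }Z:\ W\sim P,\ Z\in C(W)\text{ a.s.}\}.$$
Its sample analog $\Pi(P_n)$ consists of the measures $n^{-1}\sum_i\mu_i$, where $\mu_i$ is a probability on $C(W_i)$. These are the weighted imputations of the sample.

For a family $\mathcal A$ of Borel subsets of $\mathcal Z$, let
$$\|\mu-\pi\|=2\sup_{A\in\mathcal A}|\mu(A)-\pi(A)|,\qquad \Delta_n=d_H\big(\Pi(P_n),\Pi(P)\big),$$
where $d_H$ is the Hausdorff distance. If $\mathcal A$ contains the orthants, this norm dominates the Kolmogorov distance.

**Assumption 1.**

(i) $\mathcal A$ is a VC class that contains $\emptyset$ and is closed under complements. Its indicators form a closed set in the topology of pointwise convergence.

(ii) $\mathcal A=\{A_t:t\in\mathcal T\}$ for a standard Borel space $\mathcal T$. The set $\{(z,t):z\in A_t\}$ is Borel, and so is each function
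$$M_k(w;t_1,\dots,t_k)=\max_{z\in C(w)}\sum_{j=1}^k 1\{z\in A_{t_j}\}.$$

The VC property makes the complete-data problem regular. The other conditions are technical, and we verify them in the semialgebraic case.

Let $\mathcal G$ be the pointwise closure of the convex hull of the functions $a_A=2\cdot1_A-1$, $A\in\mathcal A$. It is convex, symmetric and pointwise compact, and it contains every $1_A$. For bounded $g$, define
$$\bar g(w)=\sup_{z\in C(w)}g(z),\qquad\text{and let }\bar{\mathcal G}=\{\bar g:g\in\mathcal G\}.$$

**Proposition 1 (duality).** *Suppose Assumption 1 holds.*

(i) *For $g\in\mathcal G$, the functions $g$ and $\bar g$ are Borel, and $\sup_{\pi\in\Pi(P)}\pi g=P\bar g$. Moreover, $\|\mu-\pi\|=\sup_{g\in\mathcal G}(\mu-\pi)g$.*

(ii) *If $\mathcal K$ is a nonempty, convex, pointwise closed subset of a multiple of $\mathcal G$, then for every probability $\mu$,*
$$\inf_{\pi\in\Pi(P)}\sup_{g\in\mathcal K}(\mu-\pi)g=\sup_{g\in\mathcal K}(\mu g-P\bar g).$$

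(iii) *For any $P$ and $P'$, $\ d_H(\Pi(P'),\Pi(P))=\sup_{g\in\mathcal G}|(P'-P)\bar g|$.*

*Proof.* See Appendix A.

Part (i) is FM's reduction formula: $g\mapsto P\bar g$ is the support function of $\Pi(P)$. Part (iii) turns our problem into one about the class $\bar{\mathcal G}$. Since $g\mapsto\bar g$ is not linear, it is not enough to control the events one at a time.

**Example 1.** Let $Z_1\in[0,1]$ be observed, and let $Z_2$ be a finite subset of $[0,1]$ that is always missing. Let $\mathcal A$ consist of $\emptyset$, the event $A=\{z_1\in z_2\}$, the events $B_F=\{z_2=F\}$, and their complements. Assumption 1 holds, and the bounds on the probability of any single event do not depend on $P$.

Now let $Z_1$ be uniform, and impute $F=\{Z_{11},\dots,Z_{1n}\}$ to every unit. The resulting measure has $\mu(A)=\mu(B_F)=1$, whereas $\pi(A)+\pi(B_F)\le1$ for every $\pi\in\Pi(P)$. Hence $\Delta_n\ge1$ for all $n$.

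## 3 Estimation

Let $V_k$ be the pseudo-dimension of the functions $M_k(\cdot\,;t_1,\dots,t_k)$. That is, $V_k$ is the supremum of those $N$ for which there are points $w_1,\dots,w_N$ and integers $l_1,\dots,l_N$ such that
$$\big(1\{M_k(w_i;t_1,\dots,t_k)\ge l_i\}\big)_{i\le N}$$
takes all $2^N$ values as $t_1,\dots,t_k$ vary. In Example 1, $V_1\le1$ and $V_2=\infty$. Throughout, $K$ denotes constants that do not depend on $n$, $k$ or $P$.

**Theorem 1 (estimability).** *Suppose Assumption 1 holds.*

(i) *If $V_k\ge2$, every estimator $\hat\Pi$ satisfies*
$$\sup_P\ \mathbb E\,d_H(\hat\Pi,\Pi(P))\ \ge\ \frac1{24k}\min\Big\{1,\sqrt{V_k/n}\Big\}.$$

(ii) *An estimator whose maximal risk tends to zero exists if and only if $V_k<\infty$ for every $k$. In that case, $\sup_P\mathbb E\Delta_n\to0$.*

(iii) *If all $V_k$ are finite and $V_k=O(k^{1+\delta})$ for every $\delta>0$, then $\bar{\mathcal G}$ is Donsker for every $P$, and $\sup_P\mathbb E\Delta_n\le K/\sqrt n$.*

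*Proof.* See Appendix B.

A set is *semialgebraic* if membership in it is determined by the signs of finitely many polynomials. A function is semialgebraic if its graph is.

**Assumption 2.** The sets $\mathcal Z\subset\mathbb R^d$ and $\mathcal W\subset\mathbb R^{d_w}$ and the graph of $C$ are semialgebraic.

This restricts only the description of what is missing. It allows any pattern of missing coordinates, with supports such as finite sets, boxes, balls or all of $\mathbb R^d$. It also allows bracketed and top-coded responses.

Let $\mathcal A(s,D)$ be the family of subsets of $\mathcal Z$ determined by the signs of $s$ polynomials of degree at most $D$. It contains the orthants when $s\ge d$ and $D\ge1$. The following is our main result.

**Theorem 2 (Donsker theorem for the identified set).** *Suppose Assumption 2 holds, and fix $s$ and $D$. There is a family $\mathcal A\supset\mathcal A(s,D)$ that satisfies Assumption 1 with $V_k\le Kk\log(2k)$. For this family, the following hold for every $P$, with $K$ depending only on $s$, $D$ and $C$.*

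(i) *For all $n$ and $t\ge0$, we have $\mathbb E\Delta_n\le K/\sqrt n$ and*
$$\Pr\big(\sqrt n\,\Delta_n>K+t\big)\le e^{-t^2/2}.$$

(ii) *The process $\sqrt n(P_n-P)\bar g$ converges weakly in $\ell^\infty(\mathcal G)$ to $\mathbb G\bar g$, where $\mathbb G$ is a tight $P$-Brownian bridge. In particular,*
$$\sqrt n\,\Delta_n\rightsquigarrow\sup_{g\in\mathcal G}|\mathbb G\bar g|.$$

(iii) *Every member of $\Pi(P_n)$ is within $K/\sqrt n$ of a single imputation $n^{-1}\sum_i\delta_{z_i}$, $z_i\in C(W_i)$. Hence (i) also holds for the set of single imputations.*

*Proof.* See Appendix C.

Thus every completion of the sample, however it is chosen, is within $O_p(n^{-1/2})$ of one population distribution, simultaneously on all events in $\mathcal A$. The converse holds as well. By Theorem 1(i), the rate is optimal whenever $D\ge1$ and two distinct values of $Z$ can be fully observed.

From now on, $\mathcal A$ and $\mathcal G$ are those of Theorem 2. Call a class of functions *tame* if it lies in $L\mathcal G$ for some finite $L$, $s$ and $D$.

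**Proposition 2 (tame classes).** *Under Assumption 2, the following classes are tame:*

(i) *$\{q(\cdot,\theta)\}$, for a bounded semialgebraic function $q(z,\theta)$;*

(ii) *if $\mathcal Z$ is bounded, all functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lfloor d/2\rfloor+2$ are continuous and bounded by a given constant on an open cube containing the closure of $\mathcal Z$;*

(iii) *sums and products of two tame classes, and probability mixtures of members of a tame class.*

*Proof.* See Appendix D.

**Corollary 1 (sharp identified sets).** *Suppose Assumption 2 holds.*

(i) *Let $\beta(\pi)=\int q\,d\pi^{\otimes m}$ for a bounded semialgebraic kernel $q$. Then, for suitable $s$ and $D$,*
$$d_H\big(\beta(\Pi(P_n)),\beta(\Pi(P))\big)\le m\|q\|_\infty\Delta_n.$$

(ii) *Let $\phi_\theta$ be a vector of moment functions with $u'\phi_\theta\in L\mathcal G$ for all $|u|\le1$ and $\theta\in\Theta$. Suppose each $\pi\in\Pi(P)$ has a root $\theta(\pi)$ of $\pi\phi_\theta=0$, and $|\pi\phi_\theta|\ge\kappa|\theta-\theta(\pi)|$ on $\Theta$. Let $\hat\Theta_I$ collect the minimizers of $|\mu\phi_\theta|$, assumed to exist, as $\mu$ ranges over $\Pi(P_n)$.*

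(iii) *Alternatively, let $\Theta$ be compact and convex. Let $\rho_\theta(z)$ be convex in $\theta$, with $\rho_{\theta_0}=0$ for some $\theta_0$ and $\rho_\theta-\rho_{\theta'}\in L|\theta-\theta'|\mathcal G$. Suppose $\mathbb E[S\rho_\theta(Z)]$ is $\kappa$-strongly convex, where $S$ indicates that $C(W)$ is a singleton. Let $\theta(\pi)$ minimize $\pi\rho_\theta$, and let $\hat\Theta_I$ collect the minimizers of $\mu\rho_\theta$ as $\mu$ ranges over $\Pi(P_n)$.*

*In cases (ii) and (iii), with $\kappa>0$, the identified set $\Theta_I=\{\theta(\pi):\pi\in\Pi(P)\}$ satisfies*
$$d_H(\hat\Theta_I,\Theta_I)\le 2L\Delta_n/\kappa.$$

*Proof.* See Appendix D.

Part (i) covers the Kendall and Spearman correlations with no condition on $P$.

Part (ii) covers FM's leading example, the two-period fixed effects regression, on a bounded support and parameter space. The constant $\kappa$ is then the smallest eigenvalue of $\mathbb E[S\,\Delta X\Delta X']$. Their consistency result becomes a uniform root-$n$ rate, and the tuning parameter disappears.

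Part (iii) covers quantile regression with bounded regressors and an unbounded outcome, any of which may be missing. Its curvature condition involves only the complete cases.

## 4 Inference

Let $\beta$ be a real functional of the law of $Z$, with sharp upper bound
$$\beta_U(P)=\sup_{\pi\in\Pi(P)}\beta(\pi).$$
We estimate it by $\beta_U(P_n)$. Lower bounds follow by changing sign.

**Assumption 3.** For some $r>0$, let $\mathcal U$ be the set of probabilities at distance less than $r$ from $\Pi(P)$. There are functions $g_\mu\in L\mathcal G$, $\mu\in\mathcal U$, such that:

(i) along every segment $\mu_t=(1-t)\mu+t\mu'$ in $\mathcal U$, $\ \frac{d}{dt}\beta(\mu_t)=(\mu'-\mu)g_{\mu_t}$;

(ii) $\|g_\mu-g_{\mu'}\|_\infty\le\omega(\|\mu-\mu'\|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.

Up to an additive constant, $g_\mu$ is the complete-data influence function.

The assumption holds for the functionals in Corollary 1(i). Indeed, for a symmetric kernel, $g_\mu(z)=m\int q(z,y)\,\mu^{\otimes(m-1)}(dy)$, and $\omega$ is linear. It is preserved by functions of finitely many such functionals that are continuously differentiable near the closure of their identified set. This gives linear panel and instrumental variables regressions and the Gini coefficient, provided supports are bounded and denominators are uniformly nonsingular.

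By the implicit function theorem, it also holds for $c'\theta(\mu)$ in an exactly identified model with open $\Theta$, under two conditions. The identification condition of Corollary 1(ii) must hold throughout $\mathcal U$. Also, $\phi_\theta$ and $\partial_\theta\phi_\theta$ must be tame, and Lipschitz in $\theta$ uniformly in $z$.

Identify functions in $L^2(P)$ that differ by a constant. Let $\mathcal H$ be the set of $L^2(P)$ limits of $\bar g_{\pi_j}$ along sequences $\pi_j\in\Pi(P)$ with $\beta(\pi_j)\to\beta_U(P)$. We call its members *worst-case influence functions*. The process $\mathbb G$ extends to $\mathcal H$ by continuity.

**Theorem 3 (delta method for sharp bounds).** *Under Assumptions 2 and 3, $\mathcal H$ is nonempty and*
$$\sqrt n\big(\beta_U(P_n)-\beta_U(P)\big)\rightsquigarrow\sup_{h\in\mathcal H}\mathbb Gh.$$
*If $\mathcal H=\{h\}$, the left side equals $\sqrt n(P_n-P)h+o_p(1)$, and $h-Ph$ is the efficient influence function for $\beta_U$ when $P$ is unrestricted.*

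*Proof.* See Appendix E.

To first order, optimizing over all imputations therefore amounts to replacing the influence function of each incomplete record by its largest feasible value. The form of the limit is familiar from Shapiro (1991) and Cárcamo, Cuevas and Rodríguez (2020). Here, however, the feasible set is itself estimated, is infinite-dimensional, and need not be compact.

An upper confidence bound can be computed as follows.

1. Resample $W_1,\dots,W_n$ with replacement, obtaining $P_n^*$.
2. Compute $\beta_U(P_n^*)$.
3. Let $U_n$ be the $(1-\alpha)$-quantile of its bootstrap distribution.

**Theorem 4 (percentile bootstrap).**

(i) *For every sample, $U_n$ is at least the percentile bootstrap bound that would be computed from the unobserved $Z_1,\dots,Z_n$.*

(ii) *Under Assumptions 2 and 3, $U_n=\beta_U(P)+O_p(n^{-1/2})$.*

(iii) *If in addition $\mathcal H=\{h\}$ and $\sigma^2=\operatorname{Var}_Ph>0$, then*
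$$U_n=\beta_U(P_n)+z_{1-\alpha}\sigma/\sqrt n+o_p(n^{-1/2})\quad\text{and}\quad\Pr(\beta_U(P)\le U_n)\to1-\alpha,$$
*where $z_{1-\alpha}$ is the standard normal quantile.*

*Proof.* See Appendix F.

Part (i) is the argument of Zhao, Small and Bhattacharya (2019). It shows that $U_n$ inherits any coverage guarantee of the complete-data bootstrap, even if missingness is dependent across units. Parts (ii) and (iii) are the new content: they show that this protection is not wasteful. There is no conflict with the bootstrap failure noted by FM, which concerns the distribution of a different statistic.

## 5 Limits of the results

*Overidentification.* Corollary 1(ii) requires every completion to have a root, and this cannot simply be dropped. Let $Y\in\{0,1\}$ be missing half of the time, with observed values equally likely. Let $X\in\{-1,1\}$ be always observed, and take $\phi_\theta=(Y-\theta,\ X(\theta-1/2))$. The identified set is $[1/4,3/4]$ if $\mathbb EX=0$, and $\{1/2\}$ otherwise. No estimator of it is uniformly consistent, although the Jacobian has full rank. This is a failure of the constraint qualifications discussed by Kaido, Molinari and Stoye (2022).

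*Refreshment samples.* If a second sample identifies the marginal law of the missing variables, the identified set involves couplings of two estimated laws. Theorem 2 has no analog there. Bounds on the mean squared distance between the two waves are then optimal transport costs, which cannot be estimated at rate $n^{-1/2}$ in dimension five or more (Manole and Niles-Weed, 2024).

*Scope.* Theorem 2 does not contain FM's central limit theorem, which allows arbitrary continuous dependence of the moments on $z$. Assumption 3 excludes quantile regression, for which we obtain the rate but not the limit law. Our constants depend on the dimension. We make no claim about the cost of optimizing over imputations.

## 6 Conclusion

With unrestricted missingness, regularity of the complete-data problem does not guarantee that the identified set of distributions can be estimated. We give the exact condition for uniform consistency. For semialgebraic events and missingness patterns, we show that the set of imputations converges at the parametric rate, with a Gaussian limit for its support function and a delta method for sharp bounds. The exact condition for the parametric rate remains open: by Theorem 1, $V_k=O(k^2)$ is necessary and $V_k\le k^{1+o(1)}$ is sufficient.

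# Appendices

Weak convergence is understood in the sense of VW, with outer expectations where needed.

## A Proof of Proposition 1

We use the following theorem of Matoušek (1995). Suppose a system of subsets of $\{1,\dots,N\}$ induces at most $K_0m^v$ distinct sets on any $m$ points, where $v>1$. Then there are signs $\chi_j$ such that every set $R$ in the system satisfies
$$\Big|\sum_{j\in R}\chi_j\Big|\le K_1N^{1/2-1/(2v)},$$
where $K_1$ depends only on $K_0$ and $v$.

Let $\mathcal G_k$ be the class of averages of $k$ functions $a_A$, with repetitions allowed.

**Lemma 1.** *Under Assumption 1, there are $\gamma>1/2$ and $K$ such that, whenever $k$ is a power of two, each $g\in\mathcal G$ is within $Kk^{-\gamma}$ of a member of $\mathcal G_k$ in the supremum norm.*

*Proof.* Take $A_1,\dots,A_N\in\mathcal A$ with $N$ even. Consider the system formed by $\{1,\dots,N\}$ and the sets $R_z=\{j:z\in A_j\}$, $z\in\mathcal Z$. The dual of a VC class is a VC class. By Sauer's lemma, the theorem therefore applies with $K_0$ and $v\ge2$ depending only on $\mathcal A$.

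Flip $|\sum_j\chi_j|/2$ signs so that the signs sum to zero. This at most doubles the bound. With $\gamma=1/2+1/(2v)$, we then have for every $z$
$$\Big|\frac2N\sum_{j:\chi_j=1}a_{A_j}(z)-\frac1N\sum_ja_{A_j}(z)\Big|=\frac2N\Big|\sum_{j\in R_z}\chi_j\Big|\le4K_1N^{-\gamma}.$$
So each member of $\mathcal G_N$ is within $4K_1N^{-\gamma}$ of $\mathcal G_{N/2}$.

A finite convex combination of the $a_A$ is arbitrarily close to $\mathcal G_N$ when $N$ is a large power of two. Halving repeatedly and summing the geometric series proves the claim for such combinations.

By Assumption 1(i), $\mathcal G_k$ is pointwise compact. The set of functions within $Kk^{-\gamma}$ of $\mathcal G_k$ is the sum of two pointwise compact sets, so it is pointwise closed. It therefore contains $\mathcal G$. ∎

**Part (i).** For $g\in\mathcal G_k$ we have $\bar g=2M_k/k-1$, which is Borel. Also,
$$\|\bar g-\bar g'\|_\infty\le\|g-g'\|_\infty.\tag{1}$$
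Lemma 1 now gives the measurability claims and the formula for the norm.

Clearly $\pi g\le P\bar g$ for $\pi\in\Pi(P)$. For $\eta>0$, the Borel set $\{(w,z):z\in C(w),\ g(z)>\bar g(w)-\eta\}$ has nonempty sections. By the Jankov–von Neumann theorem, it has a universally measurable selection. The law $\pi$ of this selection belongs to $\Pi(P)$ and satisfies $\pi g\ge P\bar g-\eta$.

**Part (ii).** By the Glivenko–Cantelli theorem for VC classes, every probability $\pi$ is a $\|\cdot\|$-limit of finitely supported probabilities. Hence $g\mapsto\pi g$ is a uniform limit on $\mathcal K$ of pointwise continuous maps, and is itself pointwise continuous.

The set $\mathcal K$ is compact and convex, $\Pi(P)$ is convex, and $(\mu-\pi)g$ is affine in each of $\pi$ and $g$. Fan's (1953) minimax theorem allows us to exchange the infimum and the supremum. Part (i) evaluates the resulting inner infimum.

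**Part (iii).** Take $\mathcal K=\mathcal G$ in part (ii), and take the supremum over $\mu\in\Pi(P')$. This gives
$$\sup_{\mu\in\Pi(P')}\inf_{\pi\in\Pi(P)}\|\mu-\pi\|=\sup_{g\in\mathcal G}(P'-P)\bar g.$$
Exchanging $P$ and $P'$ completes the proof. ∎

## B Proof of Theorem 1

**Step 1: lower bound.** Let $N$ be even with $2\le N\le V_k$, and take $w_1,\dots,w_N$ as in the definition of $V_k$. These points are necessarily distinct. For each $\sigma\in\{\pm1\}^N$, choose $g_\sigma\in\mathcal G_k$ whose count $M_k$ at $w_i$ is at least $l_i$ exactly when $\sigma_i=1$. Since the counts are integers,
$$\sigma_i(\bar g_\sigma-\bar g_{\sigma'})(w_i)\ge2/k\quad\text{whenever }\sigma_i\ne\sigma_i'.$$

For $\tau\in\{\pm1\}^{N/2}$, put $\sigma=(\tau,-\tau)$ and
$$P_\tau(w_i)=\frac{1+\epsilon\sigma_i}N,\qquad \epsilon=\tfrac14\min\{1,\sqrt{N/n}\}.$$
Let $H$ be the Hamming distance. By Proposition 1(iii),
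$$d_H(\Pi(P_\tau),\Pi(P_{\tau'}))\ge\tfrac12(P_\tau-P_{\tau'})(\bar g_\sigma-\bar g_{\sigma'})\ge\frac{4\epsilon}{Nk}H(\tau,\tau').$$

If $H(\tau,\tau')=1$, then $\sum_i(P_\tau(w_i)^{1/2}-P_{\tau'}(w_i)^{1/2})^2\le4\epsilon^2/N$. The two $n$-fold products are therefore within $1/2$ in total variation. Assouad's lemma gives $\max_\tau\mathbb E_\tau H(\hat\tau,\tau)\ge N/8$ for every estimator $\hat\tau$.

Let $\hat\tau$ index the set $\Pi(P_\tau)$ nearest to $\hat\Pi$. By the triangle inequality, the maximal risk of $\hat\Pi$ is at least
$$\frac12\cdot\frac{4\epsilon}{Nk}\cdot\frac N8=\frac{\epsilon}{4k}.$$
Take $N\ge V_k/2$ if $V_k$ is finite, and $N\ge n$ otherwise. This proves (i) and the necessity in (ii).

**Step 2: consistency.** The subgraphs of $\bar{\mathcal G}_k=\{\bar g:g\in\mathcal G_k\}$ have VC dimension $V_k$. By VW, Theorem 2.6.7, the covering numbers satisfy
$$\log N(\varepsilon,\bar{\mathcal G}_k,L^2(Q))\le K(V_k+1)\log(2/\varepsilon)\tag{2}$$
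for every probability $Q$ and $\varepsilon\le1$. Combine Proposition 1(iii), Lemma 1, (1) and the maximal inequality in VW, Theorem 2.14.1. For $k$ a power of two, they give
$$\mathbb E\Delta_n\le Kk^{-\gamma}+K\sqrt{(V_k+1)/n}.$$
Letting $n\to\infty$ and then $k\to\infty$ proves (ii).

**Step 3: the parametric rate.** Given $\varepsilon$, let $k$ be the least power of two for which the error in Lemma 1 is at most $\varepsilon/2$. Then $k\le K\varepsilon^{-1/\gamma}$. Fix $\delta\in(0,2\gamma-1)$. By (1) and (2),
$$\sup_Q\log N(\varepsilon,\bar{\mathcal G},L^2(Q))\le K\varepsilon^{-(1+\delta)/\gamma}\log(2/\varepsilon).$$
Since $(1+\delta)/\gamma<2$, the uniform entropy integral is finite.

The class $\bigcup_k\bar{\mathcal G}_k$ has a jointly Borel parametrization by a standard Borel space, so it meets the measurability conditions of VW, Theorems 2.5.2 and 2.14.1. It is therefore Donsker, with expected maximal deviation at most $K/\sqrt n$. Both properties pass to its uniform closure, which contains $\bar{\mathcal G}$ (VW, Theorem 2.10.2). ∎

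## C Proof of Theorem 2

**Step 1: the family $\mathcal A$.** Let $v(z)\in\mathbb R^J$ list the monomials of degree at most $D$. For a $J\times J$ matrix $X$, let $\sigma_X(v)$ be the sign of the first nonzero entry of $Xv$, or zero if $Xv=0$. Let $\mathcal A$ consist of the sets
$$\{z\in\mathcal Z:(\sigma_{X_1}(v(z)),\dots,\sigma_{X_s}(v(z)))\in B\},\qquad B\subset\{-1,0,1\}^s.$$
This family contains $\mathcal A(s,D)$ and $\emptyset$, and is closed under complements. Its members are determined by the signs of $sJ$ polynomials of degree at most $D$, so it is a VC class. Assumption 1(ii) holds because projections of semialgebraic sets are semialgebraic.

For pointwise closedness, we claim that $\sigma:\mathbb R^J\to\{-1,0,1\}$ equals some $\sigma_X$ if and only if $\sigma$ is odd and $E=\{\sigma\ge0\}$ is a convex cone. Necessity is clear. For sufficiency, if $E=\mathbb R^J$, then $\sigma=0$. Otherwise some nonzero linear form $x$ is nonnegative on $E$. Then $\sigma=-1$ where $x<0$, and by oddness $\sigma=1$ where $x>0$. Take $x$ as the first row of $X$ and argue by induction on the kernel of $x$.

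Oddness and the cone property are preserved under pointwise limits. So the maps $\sigma_X$ form a compact set, and $\mathcal A$ is a finite union of continuous images of compact sets.

**Step 2: two facts on polynomials.** Both are in Basu, Pollack and Roy (2006, Chapters 5, 7 and 11). Their constants depend on the degree bound, and not on the number $\ell$ of variables in $x$.

(a) *Collins's projection.* Given $r$ polynomials of bounded degree in $(x,y)\in\mathbb R^\ell\times\mathbb R$, there are at most $Kr^2$ polynomials of bounded degree in $x$ with the following property. Let $E$ be a connected semialgebraic set on which the latter have constant signs. Then $E\times\mathbb R$ splits into finitely many connected semialgebraic sets. Each projects onto $E$, and on each the original polynomials have constant signs.

(b) The sets on which $r$ polynomials of bounded degree in $\mathbb R^\ell$ have prescribed signs have at most $(Kr)^\ell$ connected components in total.

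**Step 3: the bound on $V_k$.** Fix $w_1,\dots,w_N$, and fix the sets $B$ that define $k$ members of $\mathcal A$. Let $x\in\mathbb R^\ell$, with $\ell=ksJ^2$, collect the entries of their matrices.

Membership of $z$ in these $k$ sets and in $C(w_1),\dots,C(w_N)$ is determined by the signs of at most $K(N+k)$ polynomials in $(x,z)$ of bounded degree. Let $\Sigma(x)$ be the set of sign vectors that these polynomials take as $z$ ranges over $\mathbb R^d$. Then $\Sigma(x)$ determines $(M_k(w_i))_{i\le N}$.

Apply (a) $d$ times to eliminate the coordinates of $z$. This gives at most $K(N+k)^{2^d}$ polynomials in $x$, of degree bounded independently of $N$ and $k$.

Let $E$ be a connected component of one of their sign sets. Lifting back through the $d$ steps splits $E\times\mathbb R^d$ into pieces that project onto $E$ and on which the original polynomials have constant signs. Hence $\Sigma$ is constant on $E$.

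By (b), and since there are at most $K^k$ choices of the sets $B$, the vector $(M_k(w_i))_{i\le N}$ takes at most $(K(N+k))^{Kk}$ values. If $N\le V_k$, this number is at least $2^N$ for some $w_1,\dots,w_N$. That forces $N\le Kk\log(2k)$.

**Step 4: conclusions.** Theorem 1(iii) gives the bound on $\mathbb E\Delta_n$ and the weak convergence. Proposition 1(iii) and the continuous mapping theorem give the limit of $\sqrt n\Delta_n$. Changing one observation changes $\Delta_n$ by at most $2/n$, so McDiarmid's inequality gives the tail bound.

For (iii), let $\mu=n^{-1}\sum_i\mu_i\in\Pi(P_n)$, and draw $z_i\sim\mu_i$ independently. Symmetrization and the entropy bound for the VC class $\mathcal A$ give $\mathbb E\|n^{-1}\sum_i\delta_{z_i}-\mu\|\le K/\sqrt n$. Some realization meets this bound. ∎

## D Proofs of Proposition 2 and Corollary 1

**Proposition 2.** We begin with (iii). On any finite set of points, a mixture of members of $\mathcal G$ is a limit of finite convex combinations. It therefore belongs to $\mathcal G$. Sums are immediate. For products, $a_Aa_B=a_{(A\triangle B)^c}$. So products of finite convex combinations lie in the class $\mathcal G$ for larger $s$ and $D$, and Lemma 1 extends this to limits.

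For (i), scale so that $|q|\le1$. Then
$$q(z,\theta)=\frac12\int_{-1}^1\big(2\cdot1\{q(z,\theta)>u\}-1\big)\,du.$$
These level sets lie in one family $\mathcal A(s,D)$, so $q(\cdot,\theta)\in\mathcal G$.

For (ii), we follow Barron (1993). Multiply the function by a fixed smooth cutoff equal to one on $\mathcal Z$, and expand it in a Fourier series on the cube. Since $2(\lfloor d/2\rfloor+2)-2>d$, the Cauchy–Schwarz inequality bounds $\sum_\xi(1+|\xi|)|\hat f(\xi)|$ by a constant. On the cube, $\cos(\xi'z+b)$ is a constant plus a signed mixture of half-space indicators, of total mass at most $K|\xi|$. The claim follows from (iii). ∎

**Corollary 1.** For (i), choose $s$ and $D$ so that every one-variable section of $q$ lies in $\|q\|_\infty\mathcal G$. Replacing $\mu$ by $\pi$ in one argument at a time gives $|\beta(\mu)-\beta(\pi)|\le m\|q\|_\infty\|\mu-\pi\|$.

For the other parts, take $\mu\in\Pi(P_n)$ and $\pi\in\Pi(P)$. Let $\hat\theta$ be a minimizer under $\mu$, and let $\theta=\theta(\pi)$. In case (ii),
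$$\kappa|\hat\theta-\theta|\le|\pi\phi_{\hat\theta}|\le|\mu\phi_{\hat\theta}|+L\|\mu-\pi\|\le|\mu\phi_\theta|+L\|\mu-\pi\|\le2L\|\mu-\pi\|.$$
In case (iii), $\pi\rho_\theta$ is the sum of $\mathbb E[S\rho_\theta(Z)]$ and a convex function, so it is $\kappa$-strongly convex. Hence
$$\tfrac\kappa2|\hat\theta-\theta|^2\le\pi(\rho_{\hat\theta}-\rho_\theta)\le(\pi-\mu)(\rho_{\hat\theta}-\rho_\theta)\le L\|\mu-\pi\|\,|\hat\theta-\theta|.$$
Each $\mu$ has a partner $\pi$ at distance at most $\Delta_n$, up to an arbitrarily small error, and conversely. This proves all three bounds. ∎

## E Proof of Theorem 3

Rescale $\beta$ so that $L=1$. The set $\mathcal U$ is convex, and $\beta$ is 1-Lipschitz on it by Assumption 3(i). The class $\bar{\mathcal G}$ is totally bounded in $L^2(P)$, so $\mathcal H$ is nonempty. For $\mu\in\mathcal U$ and $\delta\in(0,1]$, define the convex, pointwise closed set
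$$\mathcal K(\mu,\delta)=\{g\in2\mathcal G:\|g-g_\mu\|_\infty\le\delta\}.$$

**Lemma 2.** *For every $\delta\in(0,1]$ there is $\eta>0$ with the following property. Suppose $\Pi(P')$ and $\Pi(P'')$ are within Hausdorff distance $\eta$ of $\Pi(P)$. If $\mu\in\Pi(P')$ and $\beta(\mu)\ge\beta_U(P)-\eta$, then*
$$\beta(\mu)\le\beta_U(P'')+\sup_{g\in\mathcal K(\mu,\delta)}(P'-P'')\bar g.$$

*Proof.* Choose $\lambda\in(0,1]$ with $\omega(2\lambda)\le\delta/2$. Then choose $\eta<r$ with $7\eta\le\delta\lambda^2$.

Write $\mathcal K=\mathcal K(\mu,\delta)$, and let $b$ be the supremum in the statement. By Proposition 1(iii), $b\le4\eta$. Fix $\xi\in(0,\eta]$. Since $\mu g\le P'\bar g$, Proposition 1(ii) provides $\pi\in\Pi(P'')$ with
$$(\mu-\pi)g\le b+\xi\quad\text{for all }g\in\mathcal K.\tag{3}$$

We first show that $\pi$ is close to $\mu$. Let $\mu_t=(1-t)\mu+t\pi$. This segment stays within $\eta$ of $\Pi(P)$. By the mean value theorem, for some $t\in(0,\lambda)$,
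$$\beta(\mu_\lambda)-\beta(\mu)=\lambda(\pi-\mu)g_{\mu_t}.$$
Since $\|\mu_t-\mu\|\le2\lambda$, we have $\|g_{\mu_t}-g_\mu\|_\infty\le\delta/2$. Hence $g_{\mu_t}+(\delta/2)\mathcal G\subset\mathcal K$, and (3) yields
$$(\mu-\pi)g_{\mu_t}+\tfrac\delta2\|\mu-\pi\|\le5\eta.$$
On the other hand, $\beta(\mu_\lambda)\le\beta_U(P)+\eta\le\beta(\mu)+2\eta$. Combining these relations gives
$$\tfrac\delta2\|\mu-\pi\|\le5\eta+2\eta/\lambda\le7\eta/\lambda,$$
so $\|\mu-\pi\|\le2\lambda$.

It follows that $g_{\mu_t}\in\mathcal K$ for every $t\in[0,1]$. The mean value theorem and (3) now give $\beta(\mu)-\beta(\pi)\le b+\xi$. Use $\beta(\pi)\le\beta_U(P'')$ and let $\xi\downarrow0$. ∎

**Step 1: a directional derivative.** Let $t_j\downarrow0$, and let $P_j$ be distributions such that
$$(P_j-P)\bar g/t_j\to\Lambda(\bar g)\quad\text{uniformly over }g\in2\mathcal G.$$
Suppose $\Lambda$ is bounded and uniformly continuous for the standard deviation semimetric of $P$. Denote its modulus of continuity by $\omega_\Lambda$, and extend $\Lambda$ to $\mathcal H$ by continuity. We claim that
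$$\frac{\beta_U(P_j)-\beta_U(P)}{t_j}\to\sup_{h\in\mathcal H}\Lambda(h).\tag{4}$$
By Proposition 1(iii), $d_H(\Pi(P_j),\Pi(P))=O(t_j)$. Hence $\beta_U(P_j)\to\beta_U(P)$.

For the upper bound, pass to a subsequence that attains the limit superior. Take $\mu_j\in\Pi(P_j)$ with $\beta(\mu_j)\ge\beta_U(P_j)-t_j^2$, and $\pi_j\in\Pi(P)$ with $\|\mu_j-\pi_j\|\to0$. Then $\beta(\pi_j)\to\beta_U(P)$.

Along a further subsequence, $\bar g_{\pi_j}$ converges to some $h\in\mathcal H$. So does $\bar g_{\mu_j}$, by Assumption 3(ii) and (1). Lemma 2 with $P'=P_j$ and $P''=P$, together with (1), bounds the limit superior in (4) by $\Lambda(h)+\omega_\Lambda(\delta)$.

For the lower bound, fix $h\in\mathcal H$. By passing far enough along a sequence that defines $h$, choose $\pi_j\in\Pi(P)$ with $\bar g_{\pi_j}\to h$ and $\beta(\pi_j)\ge\beta_U(P)-t_j^2$. Lemma 2 with $P'=P$ and $P''=P_j$ gives, for large $j$,
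$$\beta_U(P_j)-\beta_U(P)\ge\inf_{g\in\mathcal K(\pi_j,\delta)}(P_j-P)\bar g-t_j^2.$$
So the limit inferior in (4) is at least $\Lambda(h)-\omega_\Lambda(\delta)$. Letting $\delta\downarrow0$ in both bounds proves (4).

**Step 2: the limit law.** Near $P$, the bound $\beta_U(P')$ depends on $P'$ only through $g\mapsto P'\bar g$, by Proposition 1(iii) and the Lipschitz property of $\beta$. Almost every path of $\mathbb G$ has the properties required of $\Lambda$. Theorem 2(ii), (4) and the extended continuous mapping theorem (VW, Theorem 1.11.1) give the stated limit.

The convergence holds jointly with that of $\sqrt n(P_n-P)\bar g$. Suppose $\mathcal H=\{h\}$. For a fixed $\pi\in\Pi(P)$, the difference
$$\sqrt n(\beta_U(P_n)-\beta_U(P))-\sqrt n(P_n-P)\bar g_\pi$$
then converges to $\mathbb G(h-\bar g_\pi)$. Both this limit and $\sqrt n(P_n-P)(h-\bar g_\pi)$ have variance $\operatorname{Var}_P(h-\bar g_\pi)$, which can be made arbitrarily small. This proves the linear expansion.

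**Step 3: efficiency.** Let $f$ be bounded with $Pf=0$, and apply (4) to $dP_t=(1+tf)\,dP$. The derivative of $\beta_U(P_t)$ at zero is $P[f(h-Ph)]$. Such $f$ are dense among the mean-zero functions in $L^2(P)$, so $h-Ph$ is the efficient influence function. ∎

## F Proof of Theorem 4

For (i), fix the resampled indices. The empirical law $\pi_n^*$ of the corresponding $Z_i$ belongs to $\Pi(P_n^*)$, because $Z_i\in C(W_i)$. Hence $\beta_U(P_n^*)\ge\beta(\pi_n^*)$ for every resample, and the quantiles are ordered in the same way.

For (ii), $\bar{\mathcal G}$ is a bounded Donsker class. The bootstrap process $\sqrt n(P_n^*-P_n)$ therefore converges conditionally to $\mathbb G$, in probability (VW, Theorem 3.6.1). Proposition 1(iii) gives $d_H(\Pi(P_n^*),\Pi(P))=O_p(n^{-1/2})$. Since $\beta$ is Lipschitz on $\mathcal U$, we have $\beta_U(P_n^*)-\beta_U(P)=O_p(n^{-1/2})$. By Markov's inequality, the same holds for its conditional quantile.

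For (iii), the derivative in (4) is the continuous linear map $\Lambda\mapsto\Lambda(h)$. By the delta method for the bootstrap (VW, Theorem 3.9.11), the conditional law of $\sqrt n(\beta_U(P_n^*)-\beta_U(P_n))$ converges in probability to $N(0,\sigma^2)$. Since $\sigma>0$, its $(1-\alpha)$-quantile converges in probability to $z_{1-\alpha}\sigma$. This is the expansion of $U_n$, and Theorem 3 then gives the coverage probability. ∎
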